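\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern,microtype,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\mathop{\rm Pr}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\setlist{itemsep=2pt,topsep=4pt}
\title{\bfseries Safety Warnings and Rival Pursuit:\\ A Short Proof of Ding's Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
In the model of \citet{ding}, a laboratory with two possible levels of progress and a uniform reporting cost decides whether to publish evidence of a hazard. A rival, which would not accelerate at its prior or on learning that there is no hazard, then decides whether to speed up its research. Ding's main theorem gives the unique equilibrium outcome in which warnings occur and determines when a silent equilibrium also exists. We give a shorter proof of the whole theorem by following one number: the rival's gain from accelerating after a warning, weighted by the probability of a warning. A lower bound on this number settles behavior after silence, replacing a five-case analysis and two later verifications. The number is then affine in the pursuit probability on the relevant range, and the equilibrium is read from its sign.
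\end{abstract}

\section{Introduction}
A laboratory announces that its unreleased AI model can find serious flaws in common software. Defenders begin patching, and a competitor begins to suspect that it has fallen behind. Motivated by an announcement of this kind in April 2026, \citet{ding} studies when a laboratory will warn and how its rival will respond. The paper's results on subsidies and accident risk rest on its Theorem~1, which characterizes the equilibrium outcomes.

What makes that theorem take work? The laboratory compares the rival's response to a warning with its response to silence. If silence attracted more pursuit, advanced laboratories would be the more eager reporters. If warnings attracted more, they would be the more reluctant ones. The direction of selection is therefore unknown at the outset. Ding examines each possible direction, compares the resulting posteriors with the rival's threshold, solves for the surviving candidate, and then checks that it is an equilibrium.

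We organize the argument around the rival's payoff. Let $G$ be its ex ante gain from accelerating after warnings only, and let $\bar D<0$ be its gain from always accelerating. Accelerating after silence is unprofitable exactly when $G>\bar D$. This could fail only if $G$ were negative. But then warnings are not pursued, so advanced laboratories report at least as often as the others. Chasing such warnings loses no more than chasing every hazard, which in turn loses less than always accelerating. Hence $G>\bar D$ after all. With silence settled, uniform costs reduce the remaining problem to the sign of an affine function.

Appendix~\ref{app:main} contains the entire proof, which invokes no outside result. Appendix~\ref{app:robust} shows that the same bound settles behavior after silence in Ding's three extensions.

\section{Related literature}
The model belongs to the theory of voluntary disclosure. \citet{verrecchia} explains withholding by a cost of disclosure, while \citet{dye} explains it by the possibility that the sender has no evidence. \citet{bertomeu} unite the two explanations through privately known random costs. \citet{wagenhofer} adds an opponent who may take an adverse action, and \citet{heinle} show that the decision to issue a short-term forecast can signal long-term performance. The game and theorem considered here are due to \citet{ding}, whose proof is the only earlier one we know. Our contribution is a simpler argument.

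That argument has two debts. First, weighting a receiver's incentive constraint by the probability of the message, so that it becomes linear, is the standard way to write obedience constraints in correlated equilibrium and information design \citep[see][]{bergemann}. Second, we keep several of Ding's observations: the use of total expectation when pursuit after a warning is weakly profitable, the exclusion of warnings sent only by the low type, and the construction of the silent equilibrium. Ding also observes, within one subcase, that heavier reporting by advanced laboratories makes silence unattractive to pursue. We turn these observations about silence into one bound that needs no comparison of posteriors and serves for both uniqueness and existence.

\section{Environment}
Laboratory $A$ privately learns a hazard state $r\in\{0,1\}$, a progress level $t\in\{L,H\}$, and a cost $k\sim U[0,C]$ independent of $(r,t)$. Write
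\[
p=\Prob(r=1)\in(0,1),\qquad q=\Prob(H\mid r=1)\in(0,1),\qquad q_0=\Prob(H\mid r=0).
\]
If $r=1$, it may send a warning $W$ or stay silent, $S$. If $r=0$, it must stay silent. Laboratory $B$ sees only the message and either keeps its planned pace ($a=0$) or accelerates ($a=1$). Acceleration is also called pursuit.

\paragraph{The competitor.} Accelerating changes $B$'s payoff by
\begin{equation}
D_{rt}=v_t-c-hr,\qquad v_H>v_L. \label{eq:D}
\end{equation}
With $D_r=\E[D_{rt}\mid r]$, the assumptions are
\begin{equation}
D_0<0,\qquad \bar D\equiv(1-p)D_0+pD_1<0,\qquad
u\equiv\frac{c+h-v_L}{v_H-v_L}\in(0,1). \label{eq:domain}
\end{equation}
The number $u$ is the probability of $H$ at which a rival who knows $r=1$ is indifferent.

\paragraph{The reporting laboratory.} When $r=1$, $A$ receives
\begin{equation}
U_A=(b-k)\ind_{\{W\}}-K_ta,\qquad 0<b\le C,\quad 0<K_L<K_H. \label{eq:A}
\end{equation}
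Ding further assumes $0<q_0<q$, $h>0$, and $C>b+K_H$. We do not need these restrictions, so the parameter domain here contains the original one.

An equilibrium is a perfect Bayesian equilibrium. Each laboratory acts optimally wherever it moves, and beliefs follow Bayes' rule after a message of positive probability. After an unexpected warning, $B$ may hold any belief concentrated on $r=1$. An equilibrium is \emph{active} if $\Prob(W)>0$. Its \emph{outcome} is the joint distribution of $(r,t,k)$, the message, and the action, which is unaffected by the choices of a null set of cost types.

\section{Equilibrium}
Suppose $B$ accelerates with probability $a_W$ after a warning and $a_S$ after silence, and put $y=a_W-a_S$. A laboratory with evidence gains $b-k-K_ty$ by warning. Apart from one indifferent cost for each $t$, its best response is therefore to warn exactly when $k<b-K_ty$. The reporting rates given $r=1$, and the posterior on $H$ after a warning when $\Prob(W)>0$, are
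\begin{equation}
z_t=\Prob(k<b-K_ty),\qquad m(y)=\frac{qz_H}{qz_H+(1-q)z_L}. \label{eq:z}
\end{equation}

\begin{theorem}[Disclosure and pursuit; \citealp{ding}]\label{th:main}
Assume \eqref{eq:D}--\eqref{eq:A}. Exactly one active equilibrium outcome exists. It has $a_S=0$ and $a_W=x$, where
\begin{equation}
x=\begin{cases}0,&q\le u,\\[2pt] \min\{1,b/b^\dagger\},&q>u,\end{cases}
\qquad
b^\dagger=K_H+\frac{(1-q)u(K_H-K_L)}{q-u}\quad(q>u). \label{eq:x}
\end{equation}
Its reporting rates are $z_t=(b-K_tx)/C>0$ for $t=L,H$. The posterior after a warning is $m(x)$, which equals $u$ if $0<x<1$. There is also an equilibrium outcome without reports if and only if $b\le K_L$.
\end{theorem}

Appendix~\ref{app:main} proves the theorem by writing the rival's gain $G$ from pursuing warnings as two terms, in \eqref{eq:G}. The first is what the rival would earn if both types reported at the advanced type's rate. The second subtracts its loss on the excess reports of the low type. When silence attracts at least as much pursuit as warnings, there is no such excess, which gives the lower bound on $G$. When warnings attract more pursuit and both types report, the excess is proportional to the pursuit differential, which gives the formula for $b^\dagger$.

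\subsection{What the proof removes, and what each step requires}
The savings relative to \citet[Appendix~A]{ding} come in two places.
\begin{itemize}
\item \emph{After silence.} The original proof treats five cases: $y<0$ and $y=0$, each divided according to whether $q>u$, and $y>0$. It returns to silence when verifying the active equilibrium and again when considering equilibria without reports. Step~1 below covers all of these with the inequality $G>\bar D$. About $A$'s behavior it uses only that $y\le0$ implies $z_H\ge z_L$.
\item \emph{After a warning.} The original proof shows that the posterior odds decrease in $x$, finds where the posterior crosses $u$, and examines each side of the crossing. Step~2 below reads the answer from a positive multiple of $b-b^\dagger x$ when $q>u$, and from a sum of nonpositive terms otherwise. Only this step uses uniformity of the costs.
\end{itemize}
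Both steps are equivalences, so the solution needs no separate verification as an equilibrium.

\subsection{A numerical illustration}
Ding's example has $q=.7$, $u=.6$, $K_H=3$, and $K_L=1$. The right-hand side of \eqref{eq:affine} below is then
\[
.1(b-3x)-.36x=.1(b-6.6x),
\]
which gives $x=\min\{1,b/6.6\}$, as reported there.

A second example shows why Step~1 must use $D_0<0$ as well as $\bar D<0$. Take $p=q=.5$, $q_0=.3$, $v_H=1$, $v_L=0$, $c=.1$, $h=.7$, $b=K_L=1$, $K_H=2$, and $C=4$. Then $u=.8$ and $\bar D=-.05$, and all of Ding's assumptions hold except that $D_0=.2$ is positive. Against $a_W=0$ and $a_S=1$, the reporting rates are $z_H=.75$ and $z_L=.5$. Equation~\eqref{eq:G} gives $G=-.0625<\bar D<0$, so both of $B$'s actions are strictly optimal. In this active equilibrium, silence triggers pursuit.

\section{Conclusion}
Ding's characterization follows from two facts about the rival's ex ante gain from pursuing warnings. Under \eqref{eq:domain}, optimal reporting and an optimal response to warnings keep this gain above the gain from always accelerating, so silence is never pursued. Under uniform costs, the gain is affine in the pursuit probability while both types report, so its sign determines the active outcome.

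\appendix
\section{Equilibrium proof}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Rescale $B$'s payoffs so that $v_H-v_L=1$. Then $D_{1H}=1-u$, $D_{1L}=-u$, and $D_1=q-u$. Given $(a_W,a_S)$, let $A$ best respond as in \eqref{eq:z}, and put
\begin{equation}
G\equiv\E[D_{rt}\ind_{\{W\}}]
=p\bigl[q(1-u)z_H-(1-q)uz_L\bigr]
=p\bigl[D_1z_H-(1-q)u(z_L-z_H)\bigr]. \label{eq:G}
\end{equation}
Since $\Prob(S)\ge1-p>0$, the expected gain from accelerating after silence has the sign of $\bar D-G$. If $\Prob(W)>0$, then $a_W$ is optimal if and only if
\begin{equation}
G>0\ \Rightarrow\ a_W=1\qquad\text{and}\qquad G<0\ \Rightarrow\ a_W=0. \label{eq:BR}
\end{equation}
If $\Prob(W)=0$, then $G=0$ and \eqref{eq:BR} holds trivially.

\medskip
\emph{Step 1. Silence is never pursued.}
We claim that \eqref{eq:BR} implies $G>\bar D$. As $\bar D<0$, we may suppose $G<0$. Then $a_W=0$, so $y\le0$ and $z_H\ge z_L$. By \eqref{eq:G}, $pD_1z_H\le G<0$. Hence $D_1<0$, and
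\[
G\ \ge\ pD_1z_H\ \ge\ pD_1\ >\ pD_1+(1-p)D_0\ =\ \bar D .
\]
Thus, whenever $a_W$ is optimal, the planned pace is the only best reply to silence. The equilibria are therefore exactly the profiles in which $a_S=0$ and $x\equiv a_W=y$ is optimal after $W$.

\medskip
\emph{Step 2. Equilibria with warnings.}
An active equilibrium has $K_Hx<b$. Otherwise $x>0$ and $z_H=0<z_L$, so $G<0$, contrary to \eqref{eq:BR}. Conversely, $K_Hx<b$ gives $z_t=(b-K_tx)/C>0$ for both types. Active equilibrium outcomes thus correspond exactly to the solutions $x\in[0,1]$ of \eqref{eq:BR} with $K_Hx<b$. On this range, \eqref{eq:G} becomes
\begin{equation}
\frac Cp\,G=(q-u)(b-K_Hx)-(1-q)u(K_H-K_L)x. \label{eq:affine}
\end{equation}
If $q\le u$, this is nonpositive at $x=0$ and negative for $x>0$, so \eqref{eq:BR} holds exactly at $x=0$. If $q>u$, it equals $(q-u)(b-b^\dagger x)$, so \eqref{eq:BR} holds exactly at $x=\min\{1,b/b^\dagger\}$, which is in the range because $b^\dagger>K_H$. When $0<x<1$, \eqref{eq:BR} gives $0=G=\Prob(W)\,(m(x)-u)$, and so $m(x)=u$.

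\medskip
\emph{Step 3. Equilibria without warnings.}
By \eqref{eq:z}, both reporting rates vanish exactly when $b\le K_Lx$, which requires $b\le K_L$. If $b\le K_L$, take $x=1$. This is optimal when $B$ attributes the unexpected warning to $(r,t)=(1,H)$, since $D_{1H}=1-u>0$.
\end{proof}

\section{Robustness: cost distributions, rival heterogeneity, and confidential reports}\label{app:robust}
Ding also needs to exclude pursuit after silence with non-uniform reporting costs, with heterogeneous rivals, and with a confidential channel \citep[Appendices~B.1 and~B.2 and Proposition~3]{ding}. Step~1 handles these together. The following statement concerns only behavior after silence and plays no part in the proof of Theorem~\ref{th:main}.

\begin{proposition}[Silence in the extended models]
Make any combination of the following changes to the environment.
\begin{enumerate}[label=(\roman*)]
\item The cost $k$, still independent of $(r,t)$, has any continuous distribution.
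\item $B$ privately draws a cost $c\ge\underline c$ independently of $(r,t,k)$, and \eqref{eq:domain} holds at $c=\underline c$.
\item When $r=1$, $A$ may instead report confidentially and receive $b_c-k-K_ta$, where $b_c<b$. The rival cannot distinguish such a report from silence.
\end{enumerate}
Then, in every equilibrium, $B$ keeps its planned pace when there is no public warning.
\end{proposition}

\begin{proof}
Let $a_W$ and $a_S$ be the pursuit probabilities with and without a public warning, averaged over $c$, and let $z_t$ be the public reporting rates. Evaluate $B$'s payoffs at $\underline c$, taking $\underline c=c$ if the cost is fixed. Identity \eqref{eq:G} still holds.

If $G\ge0$, then $G>\bar D$. If $G<0$, no cost type of $B$ pursues a warning, so $y\le0$. A public warning then pays $b-b_c-K_ty>0$ more than a confidential report, if one is available. The rates are therefore given by \eqref{eq:z}, so $z_H\ge z_L$, and the inequalities of Step~1 again give $G>\bar D$. Accelerating without a public warning is thus strictly unprofitable at cost $\underline c$, and hence at every higher cost.
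\end{proof}

\end{document}
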